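# Global Superlinear Convergence of LISTA, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Wang and Yin proved that Analytic LISTA with momentum converges superlinearly when its parameters are chosen for each instance. Their theorem gives no explicit rate and needs small noise, and its fast phase starts after a delay that grows with the dynamic range of the signal. We remove these limitations under the same coherence condition. For every $s$-sparse signal and every noise level, the same network reaches error $k^{-\Omega(k)}$ after $k$ layers, down to the noise floor. No choice of parameters improves the order of this exponent. When the momentum may use all earlier layers, we give a rule computable from the observation that attains $(C\mu s/\sqrt k)^k$, where $\mu$ is the coherence. Up to the absolute constant $C$, this rate is optimal among all decoders that access the Gram matrix through one product per layer.

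## 1 Introduction

We consider the recovery of an $s$-sparse vector $x^*\in\mathbb R^n$ from
$$b=Ax^*+\varepsilon,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is a dictionary and $\varepsilon$ is noise. Learned ISTA (LISTA) [2] treats each step of a thresholding algorithm as a network layer with adjustable parameters. Analytic LISTA (ALISTA) [4] fixes one weight matrix $W$, such that $W^TA$ has small coherence $\mu$, and adjusts only scalars.

Chen, Liu, Wang and Yin [1] added momentum to ALISTA. They assume that $(2s-1)\mu<1$, that the nonzero entries of $x^*$ have magnitudes in $[\underline B,B]$, and that the noise is small relative to $\underline B$. Their Theorem 1 gives the eventual linear rate $1-\sqrt{1-(2s-1)\mu}$ with shared parameters. Their Theorem 2 gives superlinear convergence with parameters that depend on $x^*$.

The proof of the second theorem first identifies the support, in a number of layers that grows with $\log(B/\underline B)$. It then uses the finite termination of conjugate gradients (CG), which takes up to $s$ more layers. For large $s$ and signals with entries at many scales, it therefore guarantees accuracy $\epsilon$ only at depth of order $\log(1/\epsilon)$. We show that the optimal depth has order $\log(1/\epsilon)/\log\log(1/\epsilon)$.

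### 1.1 Related Works

Linear convergence without false positives was proved for unrolled networks in [3, 4], and for geometrically decreasing thresholds in [5, 6]. Thresholds computed from the residual appear in [1, 7, 8], and ours refines the rule of [8]. That paper obtains the rate $\mu s$ in a second phase of convergence, without noise. More recently, [9] obtained a near-optimal heavy-ball rate under restricted isometry. It applies after a lock-in time that depends on the smallest nonzero entry. Pursuits such as CoSaMP [10] converge linearly and, without noise, terminate in $O(s)$ iterations.

For a *fixed* system of the form identity plus Hilbert–Schmidt, the CG rate $(C/k)^{k/2}$ is classical [11, 12]. It would quantify the second phase in [1], but would not shorten the first. Our Algorithm 1 belongs to the family of stagewise conjugate gradient pursuits [13]. We know of no earlier superlinear bound for these methods, uniform in $s$ and in the dynamic range, that covers the search for the support.

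Our proofs borrow firm thresholding [14], the Lyapunov–Perron construction of bounded orbits, chain examples [15], and Gaussian conditioning for adaptive queries [16]. Query lower bounds in terms of the condition number are given in [17].

### 1.2 Our Contributions

The table lists the error above the noise floor after $k$ layers. None of our results needs $B$, $\underline B$ or small noise.

| Result | Network | Parameters | Error | Starts |
|---|---|---|---|---|
| [1, Thm. 1] | momentum | shared | $(1-\sqrt{1-(2s-1)\mu})^k$ | after support recovery |
| [1, Thm. 2] | momentum | depend on $x^*$ | superlinear, no rate | after support recovery |
| Theorem 1 | no momentum | computable | $(\mu(s-1))^k$ | at layer 1 |
| Theorem 2 | momentum | depend on $x^*$ | $k^{-\Omega(k)}$ | at layer 1 |
| Theorem 3 | full-memory momentum | computable | $(C\mu s/\sqrt k)^k$ | at layer 1 |

Theorem 4 gives lower bounds matching Theorems 2 and 3.

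## 2 Assumptions and Preliminaries

**Mathematical Notations:** The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $P_T$ for the projection onto the coordinates in $T$, and $a_+=\max(a,0)$. Set
$$S=\operatorname{supp}x^*,\quad G=W^TA,\quad E=I-G,\quad \xi=W^T\varepsilon,\quad r(x)=W^T(b-Ax).$$

**ALISTA-Momentum Model:** The operator $\eta^p_\theta$ sets entries of magnitude at most $\theta$ to zero. Any other entry is kept if it is among the $p$ largest in magnitude, with ties broken by index, and is otherwise moved toward zero by $\theta$. Thus $\eta^0_\theta$ is soft thresholding and $\eta^n_\theta$ is hard thresholding. The network of [1] is
$$x^{(k+1)}=\eta^{p^{(k)}}_{\theta^{(k)}}\Big(x^{(k)}+\gamma^{(k)}r(x^{(k)})+\beta^{(k)}(x^{(k)}-x^{(k-1)})\Big),\tag{2}$$
with $x^{(-1)}=x^{(0)}=0$, real $\gamma^{(k)},\beta^{(k)}$, and $\theta^{(k)}\ge0$.

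**Assumption 1.** *We have $G_{ii}=1$, $|G_{ij}|\le\mu$ for $i\ne j$, $|S|\le s$ and $\|\xi\|_\infty\le\nu$, where $s\ge2$ and $0<(2s-1)\mu<1$.*

The setting of [1] is covered by $\nu=C_W\sigma$, where $\|\varepsilon\|_1\le\sigma$ and $C_W=\max|W_{ij}|$.

**More Notations:** Define
$$\rho=\mu(s-1),\quad \Delta=1-\rho-\mu s,\quad \theta_*=\frac{(1+\mu)\nu}{\Delta},\quad \theta_\dagger=\frac{21}{20}\theta_*,\quad \mathcal E=\frac{\sqrt{8s}\,\nu}{\Delta}.$$
Then $\mu<1/3$, $\mu s\le2\rho<1$, $\nu\le\theta_*$ and $2\sqrt s\,\theta_\dagger\le\mathcal E$. Our noise floor $\mathcal E$ is at most the floor $2s\nu/\Delta$ of [1]. For $|J|\le s$,
$$\|E_{JJ}\|_{a\to a}\le\rho\quad(a=1,2,\infty),\qquad\|E_{JJ}\|_F\le\mu s.\tag{3}$$

We say that $\vartheta$ *certifies* $x$ if $\operatorname{supp}x\subseteq S$ and $\mu\|x^*-x\|_1+\nu\le\vartheta$. The identity
$$x+r(x)=x^*-E(x^*-x)+\xi\tag{4}$$
then gives $\|x+r(x)-x^*\|_\infty\le\vartheta$. Hence $\eta^n_\vartheta(x+r(x))$ is supported in $S$ and lies within $2\vartheta$ of $x^*$ in every coordinate.

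## 3 Methodologies and Theories

We first construct a computable threshold, then give three convergence results, and finally the lower bounds. Proofs are in the appendices.

### 3.1 Preparation: A Threshold Computed from the Residual

Call $(x,T)$ *admissible* if $\operatorname{supp}x\subseteq T\subseteq S$. Define
$$N(x,T)=\max_{J\supseteq T,\ |J|\le s}\|r(x)_J\|_1,\qquad\Theta(x,T)=\frac{\mu N(x,T)+(1+\mu)\nu}{1-\rho}.$$
Evaluating $\Theta$ only requires sorting the residual.

**Lemma 1.** *Let Assumption 1 hold and let $(x,T)$ be admissible.*

*(a) $\mu\|x^*-x\|_1+\nu\le\Theta(x,T)\le3(\mu\|x^*-x\|_1+\nu)$.*

*(b) $\Theta(\cdot,T)$ is $3\mu$-Lipschitz in $\ell_1$, and $\Theta(z,T)\le\theta_*$ whenever $\|r(z)\|_\infty\le\theta_*$.*

The *greedy step* from $(x,T)$ is
$$T^+=T\cup\{i:|r_i(x)|>\Theta(x,T)\},\qquad x^+=x+P_{T^+}r(x).\tag{5}$$
Since $\Theta(x,T)$ certifies $x$, (4) shows that $(x^+,T^+)$ is admissible and
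$$\|x^+-x^*\|_\infty\le2\Theta(x,T).\tag{6}$$

**Lemma 2.** *Take repeated greedy steps from any admissible pair, and let $\theta_k$ be the value of $\Theta$ after $k$ steps. Then $\theta_k$ is nonincreasing and $(\theta_k-\theta_*)_+\le100\rho^k(\theta_0-\theta_*)_+$.*

### 3.2 Adaptive Thresholds: Improved Linear Rate from the First Layer

**Theorem 1.** *Under Assumption 1, run (2) with $\gamma^{(k)}=1$, $\beta^{(k)}=0$, $p^{(k)}=n$ and $\theta^{(k)}=\Theta(x^{(k)},\operatorname{supp}x^{(k)})$. Then for all $k\ge1$, $\operatorname{supp}x^{(k)}\subseteq S$ and*
$$\|x^{(k)}-x^*\|_2\le1200\rho^k\|x^*\|_2+\mathcal E.$$

Since $(1-\rho)^2>\Delta$, the rate $\rho$ is strictly below the eventual rate $1-\sqrt\Delta$ of [1, Theorem 1]. As $\Delta\to0$, that rate tends to one, while $\rho<1/2$.

Our thresholds depend on $b$, whereas those of [1, Theorem 1] are shared. This dependence is necessary if one drops $\underline B$ and forbids false positives. To see this, take $n=s+1$, $G=(1+\mu)I-\mu\mathbf1\mathbf1^T$, no noise, and $x^*=a\mathbf1_S$ with $|S|=s$ and $0<a\le1$. Then $r(0)$ equals $(1-\rho)a$ on $S$ and $-\mu sa$ off $S$.

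Put $q=\mu s/(1-\rho)$, and suppose shared parameters give $x^{(0)}=\dots=x^{(k)}=0$ for $a\le q^k$. Avoiding a false positive at $a=q^k$ forces $\theta^{(k)}\ge|\gamma^{(k)}|\mu sq^k$. Thus $x^{(k+1)}=0$ for $a\le q^{k+1}$. By induction the worst-case error is at least $\sqrt s\,q^k$, and $q>1-\sqrt\Delta$.

### 3.3 Instance-Optimal Parameters: A Global Superlinear Rate

The next theorem strengthens [1, Theorem 2]. It uses the same network and the same symmetry condition, and likewise lets the parameters depend on the instance.

**Theorem 2.** *Let Assumption 1 hold with $G$ symmetric. For each instance there is a parameter sequence for (2) such that, for all $k\ge1$, $\operatorname{supp}x^{(k)}\subseteq S$ and*
$$\|x^{(k)}-x^*\|_2\le C\,k^{-k/500}\|x^*\|_1+\mathcal E.$$
*If $\nu=0$, the left side may be replaced by $\|x^{(k)}-x^*\|_1$.*

By (3), $E_{SS}$ has few large eigenvalues. The difficulty is that each newly discovered coordinate excites these slow modes again. The proof uses momentum and support selection to alter a few entries in advance, so that many later excitations cancel.

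### 3.4 Full-Memory Momentum: A Computable Optimal Rule

With more memory, knowledge of $x^*$ is unnecessary.

> **Algorithm 1.** Input: $b,A,W,s,\mu,\nu$. Set $u^{(0)}=0$ and $T_0=\emptyset$. For $k=0,1,\dots$:
>
> 1. Put $\theta_k=\Theta(u^{(k)},T_k)$. Let $(x^{(k+1)},T_{k+1})$ be the greedy step from $(u^{(k)},T_k)$.
> 2. Put $V_{k+1}=\operatorname{span}(x^{(1)},\dots,x^{(k+1)})$. Find $\hat u^{(k+1)}\in V_{k+1}$ with $r(\hat u^{(k+1)})\perp V_{k+1}$.
> 3. If $\Theta(\hat u^{(k+1)},T_{k+1})-\theta_*\le(\theta_k-\theta_*)/200$, accept $u^{(k+1)}=\hat u^{(k+1)}$. Otherwise put $u^{(k+1)}=x^{(k+1)}$.

Because $r$ is affine, each iteration needs only one new product, $Gx^{(k+1)}$. Thus $x^{(k)}$ is computed from $W^Tb$ and $k-1$ products with $G$.

**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies, for all $k\ge1$, $\operatorname{supp}x^{(k)}\subseteq S$ and*
$$\|x^{(k)}-x^*\|_2\le\Big(\frac{C\mu s}{\sqrt k}\Big)^k\|x^*\|_2+\mathcal E.$$
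*For any prescribed depth $k$, the same bound is attained by the output of a network with computable parameters and layers*
$$x^{(l+1)}=\eta^{p^{(l)}}_{\theta^{(l)}}\Big(\sum_{j\le l}\big[\beta^{(l)}_jx^{(j)}+\gamma^{(l)}_jr(x^{(j)})\big]\Big),\qquad x^{(0)}=0.\tag{7}$$

Symmetry is not needed here, and $C$ does not deteriorate as $\Delta\to0$.

### 3.5 Lower Bounds: Both Superlinear Rates Are Sharp

**Theorem 4.** *Let $s\ge2$ and $0<(2s-1)\mu<1$. All instances below satisfy Assumption 1 with $W=A$ and $\nu=0$.*

*(a) For $1\le k<s$, there is an instance on which every choice of parameters in (2) or (7) gives*
$$\|x^{(k)}-x^*\|_1\ge\frac12\Big(\frac{\mu s}{4k}\Big)^k\|x^*\|_1.$$

*(b) For $1\le k\le s/12$, there is a distribution on instances with the following property. Suppose a possibly randomized decoder sees only $W^Tb$ and $k-1$ adaptively chosen products $Gz$. With probability at least $1-2^{-k^2}$, its output satisfies*
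$$\|\hat x-x^*\|_2\ge\Big(\frac{c\mu s}{\sqrt k}\Big)^k\|x^*\|_2.$$

Suppose $\mu s$ is bounded away from zero, $\epsilon$ is small and $s\ge\log(1/\epsilon)$. By Theorems 2 and 4(a), the worst-case depth that (2) needs for noiseless relative $\ell_1$ error $\epsilon$, with instance-optimal parameters, has order exactly
$$\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

## 4 Conclusions and Discussions

Under the usual coherence condition, superlinear convergence does not have to wait for support recovery. We determined its rate up to a constant in the exponent for the network of [1], and up to a constant in the base for decoders using products with $G$.

The results assume exact arithmetic. We have not optimized the constants or run experiments. Theorem 2 is an existence result that uses very small thresholds and very large momentum weights. Whether a cheap rule achieves its rate within (2) remains open. Theorem 4(b) does not cover decoders that read or preprocess the entries of $G$.

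## A Proofs of Lemmas 1 and 2 and Theorem 1

**Step 1: Lemma 1.** Each column of $G$, restricted to at most $s$ rows, has $\ell_1$ norm at most $1+\rho$. So $\Theta(\cdot,T)$ has Lipschitz constant at most $\mu(1+\rho)/(1-\rho)\le3\mu$. Moreover,
$$(1-\rho)\Theta=\mu N+\Delta\theta_*,\tag{8}$$
so $N\le s\theta_*$ implies $\Theta\le\theta_*$. This proves (b).

Taking $J=S$ gives $N(x,T)\ge(1-\rho)\|x^*-x\|_1-s\nu$, which yields the lower bound in (a). The upper bound follows from the Lipschitz property and $\Theta(x^*,T)\le(\mu s+1+\mu)\nu/(1-\rho)\le3\nu$.

**Step 2: three inequalities.** Let $(x_k,T_k)$ be the greedy sequence. Put
$$r_k=r(x_k),\quad d_k=P_{T_{k+1}}r_k,\quad\delta_k=\mu\|d_k\|_1,\quad t_k=|T_{k+1}|,\quad h_k=\theta_k-\theta_*.$$
Then $r_{k+1}=(r_k-d_k)+Ed_k$. The set $T_{k+1}\setminus T_k$ indexes the largest residual entries outside $T_k$, and $t_k\le s$. Hence $N(x_k,T_{k+1})=N(x_k,T_k)$.

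For $J\supseteq T_{k+1}$ with $|J|\le s$, we have $\|(r_{k+1})_J\|_1\le\|(r_k)_J\|_1-(1-\rho)\|d_k\|_1$. Together with Lemma 1(b), this gives
$$\delta_k\le\theta_k-\theta_{k+1}\le3\delta_k.\tag{9}$$
Next, $N(x_k,T_{k+1})\le\|d_k\|_1+(s-t_k)\theta_k$. By (8),
$$\delta_k\ge\Delta h_k+\mu t_k\theta_k.\tag{10}$$
In particular, $h_k>0$ implies $t_k\ge1$. Finally, if $t_{k+1}\ge1$, summing $|r_{k+1,i}|$ over $T_{k+2}$ gives
$$\delta_{k+1}\le\mu(t_{k+1}-1)\delta_k+\mu(t_{k+1}-t_k)\theta_k.\tag{11}$$

**Step 3: Lemma 2.** Monotonicity follows from (9). Fix $K$ with $h_K>0$. Then $h_k>0$ for $k\le K$, and every $t_k\ge1$. The numbers
$$D_k=\Delta+\mu(2t_k-1)=1-2\mu(s-t_k)$$
are nondecreasing and lie in $[1-2\rho,1]$. Combining (10) at $k+1$ with (11) and $\delta_k\le\theta_k-\theta_{k+1}$ yields
$$D_{k+1}(\theta_k-\theta_{k+1})\ge\Delta h_k+\mu t_k\theta_k.\tag{12}$$

We draw two consequences for $1\le k\le K$. First,
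$$\Delta+\mu t_{k-1}-(1-\rho)D_{k-1}=\mu(s-t_{k-1})(1-2\rho)\ge0.$$
Since $\theta_{k-1}\ge h_{k-1}$, (12) and the inequality $1-1/z\le\log z$ give
$$\frac{h_k}{h_{k-1}}\le\rho+(1-\rho)\Big(1-\frac{D_{k-1}}{D_k}\Big)\le\rho\Big(\frac{D_k}{D_{k-1}}\Big)^{(1-\rho)/\rho}.\tag{13}$$
Second, (12), (9) and (11) give $\mu t_k\theta_k\le3D_{k+1}\delta_k\le6D_{k+1}\mu t_k\theta_{k-1}$. Thus
$$\theta_k\le6D_{k+1}\theta_{k-1}.\tag{14}$$

If any $D_l\le1/13$, then $\rho\ge6/13$. Split the indices $k$ into three classes.

- If $D_{k+1}\le1/13$, then (14) gives $\theta_k\le\rho\theta_{k-1}$, and hence $h_k/h_{k-1}\le\rho$.
- At most two indices satisfy $D_{k-1}\le1/13<D_{k+1}$. For these, $h_k/h_{k-1}\le1\le13\rho/6$.
- Over the indices with $D_{k-1}>1/13$, the factors multiplying $\rho$ in (13) telescope. Their product is at most $D^{-(1-\rho)/\rho}$ for some $D\ge\max(1/13,1-2\rho)$. If $D=1$, this equals one. Otherwise it is at most $D^{-(1+D)/(1-D)}$, which decreases on $(0,1)$ and is therefore at most $13^{7/6}<20$.

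Thus $h_K\le20(13/6)^2\rho^Kh_0\le100\rho^Kh_0$.

**Step 4: Theorem 1.** Start the greedy sequence at $(0,\emptyset)$ and put $v_k=x_k+r_k$. We claim that $|v_{k,i}|>\theta_k$ exactly when $i\in T_{k+1}$. For $i\notin T_k$, this is (5). For $i\in T_k$, it follows by induction, because
$$\|v_k-v_{k-1}\|_\infty=\|Ed_{k-1}\|_\infty\le\delta_{k-1}\le\theta_{k-1}-\theta_k.$$
Hence $x_{k+1}=\eta^n_{\theta_k}(v_k)$ has support $T_{k+1}$, so the network generates the greedy sequence. Lemma 1(b) with $z=x^*$ gives $h_0\le3\mu\|x^*\|_1$. By (6) and Lemma 2,
$$\|x^{(k)}-x^*\|_2\le2\sqrt s\,\theta_{k-1}\le600\mu s\rho^{k-1}\|x^*\|_2+\mathcal E.$$
Since $\mu s\le2\rho$, the theorem follows. ∎

## B Proof of Theorem 2

**Step 1: three operations of the network.** We specify layers by $(\gamma,\beta,\theta,p)$. Each operation starts with $\beta=0$, so they can be composed freely.

*Firm step.* Let $F_\lambda=2\eta^0_\lambda-\eta^0_{2\lambda}$. This entrywise map is continuous and moves each entry by at most $\lambda$. It vanishes on $[-\lambda,\lambda]$ and is the identity outside $(-2\lambda,2\lambda)$. The three layers
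$$(1,0,\lambda,0),\quad(0,0,\lambda,0),\quad(0,-2,0,0)$$
send $z$ to $F_\lambda(z+r(z))$.

*Coordinate edit.* Let $z_i\ne0$ have rank $p$ in magnitude. Let $\tau>0$ be smaller than every nonzero $|z_l|$. The layers $(0,0,\tau,p)$ and $(0,-1,\tau,p-1)$ output $\eta^p_\tau(z)$ and $\eta^{p-1}_\tau(z)$. These differ exactly in coordinate $i$, so a third layer $(0,\beta,0,0)$ can give that coordinate any value. Every other entry moves by at most $\tau$, and remains zero or nonzero as before.

*Approximate greedy step.* Consider a step (5) from $(x,T)$, and take $\theta'$ slightly above $\Theta(x,T)$. Let $z$ be sufficiently close to $x$, with support exactly $T$. For small $\tau>0$, the layer $(\tau,0,\tau\theta',n)$ outputs $z+\tau P_{T^+}r(z)$. A layer $(0,\beta,0,0)$ then gives $z+\alpha P_{T^+}r(z)$ for any chosen $\alpha$. Choose $\alpha$ near one so that the support is exactly $T^+$. By induction, any finite greedy sequence from $(x,\operatorname{supp}x)$ can be approximated arbitrarily well with two layers per step.

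**Step 2: stages.** Define
$$j_i=10+\lfloor i^{1/13}\rfloor,\qquad\vartheta_0=\Theta(0,\emptyset),\qquad\vartheta_{i+1}=j_i^{\,8-j_i^2}\vartheta_i.$$
Stage $i$ is run if $\vartheta_i>\theta_\dagger$. It takes an iterate certified by $\vartheta_i$ to one certified by $\max(\vartheta_{i+1},\theta_\dagger)$. Once $\vartheta_i\le\theta_\dagger$, the layer $(1,0,\theta_\dagger,n)$ gives $\ell_2$ error at most $\mathcal E$, and all later layers are the identity.

Any stage can be completed in $Cj_i^3$ layers. Indeed, by Lemmas 1(a) and 2, $l$ greedy steps give $\Theta\le\theta_*+300\cdot2^{-l}\vartheta_i$. For some $1\le l\le Cj_i^2\log j_i$, this is strictly below
$$\theta_*+\vartheta_{i+1}/21\le\max(\vartheta_{i+1},\theta_\dagger).$$
The strict inequality leaves room for the approximation in Step 1.

Put $J_i=\{l:|x^*_l|>3j_i^8\vartheta_i\}$ and
$$\omega_i=\frac{\nu}{\vartheta_{i+1}}+\mu\sum_{l\notin J_i}\min\Big(1,\frac{|x_l^*|}{\vartheta_{i+1}}\Big).$$
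Call stage $i$ *fast* if $\omega_i\le j_i^{-9}$.

**Step 3: a fast stage needs at most $7j_i^2$ layers.** Drop the index $i$. Set $L=j^2$, $R=S\setminus J$ and $\lambda_t=j^{8-t}\vartheta$, so that $\lambda_L$ is the next certificate.

Apply the layer $(1,0,\vartheta,n)$, call the result $x$, and put $e=x^*-x$. Then $\|e\|_\infty\le2\vartheta$, so
$$J\subseteq\operatorname{supp}x,\qquad\mu\|e\|_1+\nu\le3\vartheta\le j^{-7}\lambda_0.$$

Let $M=E_{JJ}$. Let $U$ be the span of its eigenvectors with eigenvalues of magnitude above $1/j$. Write $\Pi$ for the orthogonal projector onto $U$ and $M_U$ for the restriction of $M$ to $U$. By (3), $\dim U\le j^2$.

Choose $\dim U$ columns of $\Pi$ spanning maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So there is a matrix $Y$ with at most $j^2$ nonzero rows such that $\Pi Y=\Pi$ and $\|Y\|_{1\to1}\le j^2$.

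For $w\in U$, define vectors $e^t$ supported in $S$ by
$$\begin{aligned}
e^0_J&=e_J-Y(e_J-w),& e^0_R&=e_R,\\
e^{t+1}_J&=Me^t_J+f^t,& e^{t+1}_R&=x^*_R-F_{\lambda_t}\big(x^*_R+\operatorname{clip}_t(\xi-Ee^t)_R\big).
\end{aligned}$$
Here $f^t=E_{JR}e^t_R-\xi_J$, and $\operatorname{clip}_t$ truncates entries to $[-\lambda_t/2,\lambda_t/2]$. Note that $\Pi e^0_J=w$.

Let $l\in R$. If $|x_l^*|\le\lambda_t/2$, then $e^{t+1}_l=x_l^*$. Otherwise $|e^{t+1}_l|\le3\lambda_t/2$. In both cases $|e_l^{t+1}|\le3\min(\lambda_t,|x_l^*|)$. For $t<L$, this gives $\mu\|e_R^{t+1}\|_1+\nu\le3\omega\lambda_t$. Hence, for every $w$ and $0\le t\le L$,
$$\mu\|e_R^t\|_1+\nu\le j^{-7}\lambda_t,\qquad\|f^t\|_2\le\sqrt s\,j^{-7}\lambda_t.\tag{15}$$

The map $w\mapsto-\sum_{t<L}M_U^{-t-1}\Pi f^t$ is continuous. By (15), it takes values in the ball of radius $\sqrt s\,j^{-4}\lambda_0$ in $U$. Brouwer's theorem gives a fixed point, and we fix this $w$. Then
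$$\mu\|e^0_J\|_1\le j^{-7}\lambda_0+j^2(j^{-7}+j^{-4})\lambda_0\le2j^{-2}\lambda_0.$$
For $1\le t\le L$, the fixed-point equation gives
$$e^t_J=M^t(I-\Pi)e_J^0+\sum_{l<t}M^{t-1-l}(I-\Pi)f^l-\sum_{t\le l<L}M_U^{t-1-l}\Pi f^l.$$
Since $\|Me_J^0\|_2\le\sqrt s\,\mu\|e_J^0\|_1$, the first term has norm at most $2\sqrt s\,\lambda_t/j$. Each of the other $L$ terms has norm at most $\sqrt s\,j^{-6}\lambda_t$. Using $\mu s<1$ and $j\ge10$, we obtain
$$\mu\|e^t\|_1+\nu\le(2j^{-1}+j^{-4}+j^{-7})\lambda_t<\lambda_t/2\qquad(0\le t\le L).\tag{16}$$

So the clipping is inactive. By (4) and (16), the map $F_{\lambda_t}$ in the firm step from $x^*-e^t$ acts as the identity on $J$ and as zero off $S$. Therefore $x^*-e^t$ is exactly the trajectory of firm steps from $x+Y(e_J-w)$.

At most $j^2$ coordinate edits approximate that starting point arbitrarily well. By continuity and the slack in (16), $\lambda_t$ then still certifies the $t$-th point of the trajectory. The stage uses at most $1+3j^2+3L\le7j^2$ layers.

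In both constructions, every layer output in stage $i$ is supported in $S$ and satisfies
$$\mu\|x^{(k)}-x^*\|_1\le Cj_i^8\vartheta_i.\tag{17}$$
For greedy steps this follows from the certificates, and for partial edits from the estimate of $e^0_J$. Inside a firm step, each coordinate error is at most $3\lambda_t$.

**Step 4: almost all stages are fast.** Let layer $k$ belong to stage $I$. Then $I\le k$ and $\vartheta_I>\nu$. The $\vartheta_i$ at least halve at each stage, so $\sum_{i<I}\nu/\vartheta_{i+1}\le2$.

Fix $l\in S$. The stages with $\vartheta_{i+1}\ge|x_l^*|$ contribute at most $2\mu$ to $\sum_i\omega_i$ through this coordinate. At most two other stages have $l\notin J_i$, because $3j_{i+1}^8\vartheta_{i+1}\le\vartheta_i$. Hence $\sum_{i<I}\omega_i\le2+4\mu s\le6$, and at most $6j_k^9$ stages before $I$ are not fast.

Those stages, the stages with $i\le\sqrt k$, and stage $I$ together occupy at most $Ck^{12/13}$ layers. This is at most $k/2$ once $k$ exceeds an absolute constant. Every other stage before $I$ has $j_i\ge k^{1/26}$ and uses at most $7j_i^2$ layers. It divides the certificate by $j_i^{j_i^2-8}\ge j_i^{7j_i^2/8}$. Thus, for all $k$,
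$$\vartheta_I\le Ck^{-k/416}\vartheta_0.$$
Finally, $\vartheta_0>\theta_\dagger$ and Lemma 1(b) give $\vartheta_0\le21(\vartheta_0-\theta_*)\le63\mu\|x^*\|_1$. By (17),
$$\|x^{(k)}-x^*\|_1\le Ck^{8/13}k^{-k/416}\|x^*\|_1\le Ck^{-k/500}\|x^*\|_1.$$
Layers after the last stage have $\ell_2$ error at most $\mathcal E$, which is zero if $\nu=0$. ∎

## C Proof of Theorem 3

By induction, every pair $(u^{(k)},T_k)$ is admissible. By (3), $\langle z,Gz\rangle\ge\|z\|_2^2/2$ on $V_k$, so $\hat u^{(k)}$ exists and is unique. Write $h_k=\theta_k-\theta_*$ and $V_0=\{0\}$.

**Step 1: geometric decay.** An acceptance divides $(h_k)_+$ by at least 200. Between acceptances the algorithm takes consecutive greedy steps, so Lemma 2 applies with $\rho<1/2$. An interval with $a$ acceptances contains at most $a+1$ such runs. Hence $(h_k)_+$ is nonincreasing, and $(h_l)_+\le100\cdot2^{k-l}(h_k)_+$ for $l\ge k$.

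Fix the depth $K$. By (6),
$$\|x^{(K)}-x^*\|_2\le2\sqrt s\,\theta_{K-1}.\tag{18}$$
If $\theta_{K-1}\le\theta_\dagger$, we are done. Otherwise,
$$\theta_k\le21h_k,\qquad\theta_l\le2100\cdot2^{k-l}\theta_k\qquad(k\le l<K).\tag{19}$$

**Step 2: distance to the current subspace.** Let $\bar x$ be supported in $S$ with $r(\bar x)_S=0$. Then $(\bar x-x^*)_S=G_{SS}^{-1}\xi_S$, so
$$\|\bar x-x^*\|_\infty\le\frac{\nu}{1-\rho}\le2\nu,\qquad\|r(\bar x)\|_\infty\le\frac{\mu s\nu}{1-\rho}+\nu\le\theta_*.$$
For admissible $(u,T)$, Lemma 1 and (6) now give
$$\Theta(u,T)-\theta_*\le3\mu\sqrt s\,\|\bar x-u\|_2,\qquad\|\bar x-x^{(k+1)}\|_\infty\le4\theta_k.\tag{20}$$

Identify vectors supported in $S$ with elements of $\mathbb R^S$. Let $\Pi_k$ be the orthogonal projector onto $V_k$, and put $\epsilon_k=\|(I-\Pi_k)\bar x\|_2$. Since $\Pi_k(I-E_{SS})(\bar x-\hat u^{(k)})=0$, we have
$$\|\bar x-\hat u^{(k)}\|_2\le\epsilon_k+\rho\|\bar x-\hat u^{(k)}\|_2,$$
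and so $\|\bar x-\hat u^{(k)}\|_2\le2\epsilon_k$.

If $\hat u^{(k)}$ is rejected, (20) gives $h_{k-1}<1200\mu\sqrt s\,\epsilon_k$. For $k<K$, it follows that $\|\bar x-x^{(k)}\|_2\le84\sqrt s\,h_{k-1}\le C\epsilon_k$. Thus in both cases, and also for $k=0$,
$$\|\bar x-u^{(k)}\|_2\le C\epsilon_k,\qquad\theta_k\le C\mu\sqrt s\,\epsilon_k\qquad(k<K).\tag{21}$$
In particular, $\epsilon_k>0$. For $k<l<K$, (19)–(21) give $\epsilon_l\le4\sqrt s\,\theta_{l-1}\le C2^{k-l}\epsilon_k$.

**Step 3: two bounded sums.** The unit vectors $g_k=(I-\Pi_k)\bar x/\epsilon_k$ satisfy $\langle g_k,g_l\rangle=\epsilon_l/\epsilon_k$ for $k\le l<K$. Their Gram matrix has bounded row sums, so $\|\sum_{k<K}g_kg_k^T\|_2\le C$. With $a_k=\|E_{SS}^Tg_{k+1}\|_2$, this gives
$$\sum_{k\le K-2}a_k^2\le C\|E_{SS}\|_F^2\le C\mu^2s^2.\tag{22}$$

Next let $R_k=S\setminus T_{k+1}$ and $b_k=\|\bar x_{R_k}\|_1/\theta_k$. Fix a coordinate $i$, and let $l\le K-2$ be the last index with $i\in R_l$, if there is one. By (20), $|\bar x_i|\le4\theta_l$. By (19), $\sum_{k\le l}|\bar x_i|/\theta_k\le C$. Hence
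$$\sum_{k\le K-2}b_k\le Cs.\tag{23}$$

**Step 4: the superlinear rate.** For $k\le K-2$, the greedy step gives
$$\bar x-x^{(k+1)}=E_{SS}(\bar x-u^{(k)})+P_{R_k}r(u^{(k)}).$$
The entries of the last term have magnitude at most $\theta_k$. Also, $g_{k+1}=\bar x/\epsilon_{k+1}$ on $R_k$, because all vectors in $V_{k+1}$ vanish there. Taking the inner product with $g_{k+1}$ gives
$$\epsilon_{k+1}\le a_k\|\bar x-u^{(k)}\|_2+b_k\theta_k^2/\epsilon_{k+1}.$$
Solving this quadratic inequality and using (21), we get
$$\epsilon_{k+1}/\epsilon_k\le C\big(a_k+\mu\sqrt{sb_k}\big).$$
By (22) and (23), the squares of these $K-1$ ratios sum to at most $C\mu^2s^2$. Apply the arithmetic–geometric mean inequality to these squares and the additional number $\mu^2s^2$. This gives
$$\mu s\,\epsilon_{K-1}\le(C\mu s/\sqrt K)^K\|\bar x\|_2.$$

Moreover, $\nu\le\theta_*\le20h_0\le60\mu\sqrt s\,\|x^*\|_2$, so $\|\bar x\|_2\le C\|x^*\|_2$. Together with (18) and (21), this proves the error bound.

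**Step 5: realization as (7).** Start from $\tilde x^{(0)}=0$ and use the hidden layers
$$\tilde x^{(k+1)}=\eta^n_{\tau_k\theta_k}\big(\tilde x^{(k)}+\tau_kr(u^{(k)})\big).$$
Choose $\tau_k>0$ so that $\tau_k(\theta_k+\|r(u^{(k)})\|_\infty)$ is below every nonzero $|\tilde x^{(k)}_i|$. By induction, $\tilde x^{(k+1)}=\tilde x^{(k)}+\tau_kP_{T_{k+1}}r(u^{(k)})$ has support $T_{k+1}$, and these iterates span the same spaces $V_k$.

So $u^{(k)}$ and $r(u^{(k)})$ are combinations of earlier iterates and residuals, as (7) requires. The output layer $\eta^n_{\theta_{K-1}}(u^{(K-1)}+r(u^{(K-1)}))$ satisfies (18), because $\theta_{K-1}$ certifies $u^{(K-1)}$. ∎

## D Proof of Theorem 4

In both parts we construct a symmetric $E$ of size at most $s$, with zero diagonal and entries bounded by $\mu$. Then $G=I-E$ is positive definite, and $A=W=G^{1/2}$ has unit columns. To obtain $m<n$, take the direct sum with any fixed overcomplete dictionary of coherence at most $\mu$. Let $\mathbf1$ be the all-ones vector in $\mathbb R^d$.

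**Step 1: part (a).** Take $k+1$ blocks of size $d=\lfloor s/(k+1)\rfloor\ge s/(4k)$. Join consecutive blocks in $E$ by $\mu\mathbf1\mathbf1^T$, and set all other entries to zero. Let $y$ be the indicator of the first block and let $x^*=\sum_{t\ge0}E^ty$.

Then $W^Tb=y$ and $\|x^*\|_1\le2d$. Every entry of $x^*$ in the last block is at least $(\mu d)^k$. Thresholding preserves zeros, so by induction $x^{(l)}$ is supported in the first $l$ blocks, whatever the parameters. Thus $\|x^{(k)}-x^*\|_1\ge d(\mu d)^k$, which proves (a).

**Step 2: the distribution for part (b).** Put $Q=6k$ and $d=\lfloor s/(12k)\rfloor\ge s/(24k)$. Let $Z$ be a $Q\times Q$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance 1 and diagonal variance 2. Set
$$E=\mu\begin{pmatrix}0&Z\\Z&0\end{pmatrix}\otimes\mathbf1\mathbf1^T,\qquad H=\mu dZ.$$
Our distribution is obtained by conditioning on $\mathcal B=\{\max|Z_{ij}|\le1\}$. Each independent entry lies in $[-1,1]$ with probability above $1/2$, so $\mathbb P(\mathcal B)\ge2^{-21k^2}$. On $\mathcal B$, $\|H\|_2\le\mu dQ\le1/2$.

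The isometry $\iota u=(u,u)\otimes\mathbf1/\sqrt{2d}$ satisfies $E\iota=\iota H$. Fix a unit vector $y\in\mathbb R^Q$, and on $\mathcal B$ put $u^*=(I-H)^{-1}y$ and $x^*=\iota u^*$. Then $\|x^*\|_2\le2$, and $W^Tb=\iota y$ does not depend on $Z$.

A product with $G$ can be simulated by one round of two simultaneous products with $H$. Fix the decoder's randomness, and extend it arbitrarily to transcripts that cannot occur on $\mathcal B$. Treat $\iota^T\hat x$ as the query of round $k$.

Let $V_t$ be the span of the queries in the first $t$ rounds, so $\dim V_t\le2t$. Let $\Pi_t$ be its projector and $\mathcal F_t$ the transcript. Define $u_t\in V_t$ by $\Pi_t(I-H)u_t=\Pi_ty$, with $u_t=0$ if this system is singular. Put
$$\varrho_t=\|(I-\Pi_t)(y+Hu_t)\|_2,\qquad a_t=(I-\Pi_{t-1})u_t,\qquad X_t=1+\|a_t\|_2/\varrho_t,$$
with $X_t=1$ when $a_t=0$.

**Step 3: progress in one round.** Work on $\mathcal B$ and let $\epsilon_t=\operatorname{dist}(u^*,V_t)$. As in Appendix C, $\|u^*-u_t\|_2\le2\epsilon_t$. Since $\varrho_t=\|(I-H)(u^*-u_t)\|_2$, we have $\varrho_t\le3\epsilon_t$ and $\|u^*-u_t\|_2\le2\varrho_t$. As $u_t-a_t\in V_{t-1}$,
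$$\varrho_{t-1}\le3\epsilon_{t-1}\le3(2\varrho_t+\|a_t\|_2)\le6\varrho_tX_t.$$
Because $\varrho_0=1$, it follows that
$$\|\hat x-x^*\|_2\ge\epsilon_k\ge\tfrac13\,6^{-k}\prod_{t=1}^kX_t^{-1}.\tag{24}$$

**Step 4: large progress is unlikely.** Now use the unconditioned Gaussian law. Given $\mathcal F_{t-1}$, the space $V_t$ is fixed and the compression of $Z$ to $V_{t-1}^\perp$ is again GOE. This follows by induction from orthogonal invariance and the independence of GOE blocks.

Condition also on $\Pi_tZ\Pi_t$, which determines $u_t$. The block $(I-\Pi_t)Z(\Pi_t-\Pi_{t-1})$ still has independent standard normal entries in orthonormal bases. Hence $\varrho_t$ is the norm of a fixed vector plus $\mu d\|a_t\|_2\,g$, where $g$ is standard normal in dimension $D\ge4k$. In particular, $X_t$ is almost surely finite.

Among balls of a given radius, the centered one has the largest standard Gaussian measure. Therefore, for every fixed $v$,
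$$\mathbb E\|v+g\|_2^{-2k}\le\mathbb E\|g\|_2^{-2k}=\prod_{i=1}^k(D-2i)^{-1}\le(2k)^{-k}.$$
Put $\kappa=\mu d\sqrt{2k}$, so that $\mu s/(24\sqrt k)\le\kappa\le1$. Minkowski's inequality gives $\mathbb E[X_t^{2k}\mid\mathcal F_{t-1}]\le(2/\kappa)^{2k}$. Since $X_t$ is $\mathcal F_t$-measurable, iterating and applying Markov's inequality gives
$$\mathbb P\Big(\prod_{t=1}^kX_t>(2^{12}/\kappa)^k\Big)\le2^{-22k^2}.$$
Conditioned on $\mathcal B$, this probability is at most $2^{-k^2}$. Outside this event, (24) and $\|x^*\|_2\le2$ give the bound in (b). Averaging over the decoder's randomness completes the proof. ∎
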